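\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Succ}{\operatorname{Succ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}

\title[Uniform Refinement in Controller Synthesis on Simplices]
{Uniform Refinement in Controller Synthesis on Simplices:\\ Undecidability and Successful Resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the synthesis algorithm of Girard and Martin fails on the regular triangulation of step $1/N$, one usually tries a larger $N$. In this paper, we ask which values of $N$ can be successful. We show that the existence of a successful $N$ is undecidable for one fixed system $\dot x=Bu$ in dimension $40$ on nonconvex polyhedral domains, even when a constant input drives the initial state to the target through the interior of the domain. For polynomial systems of arbitrary dimension, with rational coefficients and constraints aligned with the grid, the sets of successful $N$ are exactly the sets decidable in time polynomial in $N$. On the positive side, one failure on a slightly relaxed problem, at a resolution polynomial in the inverse of the slack, rules out all fine resolutions for the original problem. Finally, in the pendulum example of Girard and Martin, we prove that every sufficiently fine grid fails if the input bound is at most $3/2$.
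\end{abstract}

\maketitle

\section{Introduction}

A controller for a piecewise affine system can be assembled from affine feedbacks, each of which drives the state out of a simplex through chosen facets~\cite{HCS,RB}. Girard and Martin~\cite{GM} extended this method to nonlinear systems by means of a hybridization~\cite{ADG}, which replaces the dynamics on each simplex by affine dynamics with a disturbance. Their algorithm is sound but may fail on a solvable problem. They tested it on regular triangulations of increasing resolution, and in each row of their Table~1 the outcome is eventually ``Yes''. It is natural to ask what such a row can look like in general, and whether one can tell when to stop refining.

For sampled abstractions, a computable resolution is enough to find a controller whenever a robust sampled controller exists~\cite{Liu}. For certain affine systems, control on simplices succeeds on triangulations adapted to the dynamics~\cite{LB,BG}. The negative result closest to ours is due to Cassez, Henzinger and Raskin~\cite{CHR}: it is undecidable whether a timed automaton can be controlled at some sampling rate (see also~\cite{MMST} on quantized control of hybrid systems). We borrow their idea of counting in multiples of an unknown step. In these undecidability results, however, the plant has discrete logic of its own with which to compute.

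In this paper, we show that the abstraction can compute even when the plant cannot. For a fixed system $\dot x=Bu$ in $\R^{40}$, with a nonconvex polyhedral domain as part of the input, it is undecidable whether any regular triangulation succeeds (Theorem~\ref{th:undec}). The hybridization is exact here, and the target can be reached along a straight line. For polynomial systems with rational coefficients and constraints aligned with the grid, we determine all possible rows: they are those computable in time polynomial in the resolution (Theorem~\ref{th:rows}, in which the dimension depends on the row). For instance, there is a problem on which the algorithm succeeds exactly at the prime resolutions. This characterization is in the spirit of that of first-order spectra by Jones and Selman~\cite{JS}. We also show that failure can be certified by one unsuccessful run on a slightly relaxed problem (Theorem~\ref{th:stop}), in line with the principle that tolerances restore decidability~\cite{Fr,Liu}.

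Section 2 recalls the algorithm and states the question. Section 3 relates the algorithm to paths along the edges of the triangulation. Sections 4 and 5 treat constant and polynomial dynamics, and Section 6 gives the stopping rule. In Section 7, we return to the pendulum of~\cite{GM}.

\section{Problem Formulation}

A \emph{control problem} $\Pi$ consists of a system
$$
\dot x=f(x)+g(x)u,\qquad x\in X\subseteq\R^n,\quad u\in U,
$$
an initial state $x_I\in X$ and a target $X_T\subseteq X$. The sets $U$ and $X_T$ are compact polytopes and $X$ is a finite union of compact polytopes. The maps $f$ and $g$ are $\mathcal C^2$ and $\mathcal C^1$ on $\R^n$.

Let $N\ge1$ be an integer, $\delta=1/N$, and set $x_0=0$ for every vector $x$. The hyperplanes $x_i-x_j\in\delta\Z$, $0\le i<j\le n$, cut $\R^n$ into simplices. This is the \emph{regular triangulation} $\mathcal T_N$, with $n!$ simplices per cube~\cite{Ku,ADG}. On a simplex, $x_i-x_j$ ranges over an interval $[k\delta,(k+1)\delta]$, which we call its \emph{cell}. Adjacent simplices are separated by exactly one of the hyperplanes.

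\begin{definition}
The problem $\Pi$ is \emph{integral} if $x_I\in\Z^n$ and $X$, $X_T$ are unions of simplices of $\mathcal T_1$, and hence of every $\mathcal T_N$. It is \emph{straight} if a constant input drives $x_I$ to an interior point of $X_T$ along a segment interior to $X$, and an affine feedback keeps $X_T$ invariant.
\end{definition}

We use the hybridization of~\cite[Section 3]{GM}. On a simplex $S$, the map $A_Sx+a_S$ interpolates $f$ at the vertices, $B_S$ is the mean of $g$ over the vertices, and $W_S$ is the smallest box containing $f(x)+g(x)u-A_Sx-B_Su-a_S$ for all $x\in S$, $u\in U$. Thus
\begin{equation}\label{eq:sound}
f(x)+g(x)u\in V_S(x,u):=A_Sx+B_Su+a_S+W_S.
\end{equation}

An affine feedback $h:S\to U$ is \emph{admissible} if there is $\xi$ such that $\xi\cdot w>0$ for all $x\in S$ and $w\in V_S(x,h(x))$. This is the condition of~\cite[Proposition 4.3]{GM} for leaving $S$ in finite time. A facet $F$ with outward normal $m$ is \emph{blocked} if $m\cdot w\le0$ for all $x\in F$ and $w\in V_S(x,h(x))$, and \emph{open} otherwise. An admissible feedback always has an open facet, since it cannot block all the facets through a vertex that maximizes $\xi\cdot x$.

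\begin{algorithm}[{\cite[Algorithm 5.4]{GM}}]\label{algo}
Let $\mathcal S_0$ be the set of simplices contained in $X_T$. Obtain $\mathcal S_{k+1}$ from $\mathcal S_k$ by adding every simplex $S\subseteq X$ with an admissible feedback whose open facets are all shared with members of $\mathcal S_k$. The members of $\bigcup_k\mathcal S_k$ are \emph{winning}. The algorithm \emph{succeeds} if one of them contains $x_I$.
\end{algorithm}

The complete controller of~\cite{GM} also uses a feedback keeping $X_T$ invariant. We take it as given; it exists for straight problems. Let $\Succ(\Pi)$ be the set of $N$ for which Algorithm~\ref{algo} succeeds on $\mathcal T_N$.

\begin{problem}\label{prob}
Which sets of integers are of the form $\Succ(\Pi)$? Can one decide whether $\Succ(\Pi)$ is empty?
\end{problem}

We shall often view the algorithm as a game. In the current simplex the controller picks an admissible feedback, and an opponent moves across an open facet. From a simplex of $X$ that is not winning, the opponent can always move to another simplex that is not winning, possibly outside $X$. Hence a simplex is winning as soon as some strategy, with or without memory, brings every play from it to $X_T$ without leaving $X$.

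\subsubsection*{Notations}
Distances are measured in the maximum norm $\|\cdot\|$. The indicator vector of $I\subseteq\{1,\dots,n\}$ is $\one_I$. The nonzero vectors $\pm\one_I$ are the \emph{edge directions} of $\mathcal T_N$.

\section{Paths in the Triangulation}

\subsection{Descent along vertices}
The \emph{rank} of a vertex is the least $k$ such that it belongs to a member of $\mathcal S_k$, and is infinite if there is none. The first lemma holds for any triangulation and any hybridization.

\begin{lemma}\label{lem:vertex}
Let $v$ be a vertex of finite rank $k\ge1$. There are a simplex $S\in\mathcal S_k\setminus\mathcal S_{k-1}$ with vertex $v$ and an input $u\in U$ such that all other vertices of $S$ have rank less than $k$, and
$$
V_S(v,u)\subseteq\operatorname{cone}(S-v)\setminus\{0\}.
$$
\end{lemma}

\begin{proof}
Take $S\in\mathcal S_k$ containing $v$, let $h$ be the feedback with which it was added, and put $u=h(v)$. An open facet lies in a member of $\mathcal S_{k-1}$, so it does not contain $v$. The facet opposite to $v$ is therefore the only open one, and its vertices have rank less than $k$. The facets through $v$ are blocked, which gives the inclusion in the cone. Admissibility excludes $0$.
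\end{proof}

For $w\in\R^n$, let $\mathcal D(w)$ be the set of nonzero vectors among
$$
\one_{\{i\,|\,w_i\ge t\}}\quad\text{and}\quad-\one_{\{i\,|\,w_i\le -t\}},\qquad t>0.
$$
There is one such vector for each gap between consecutive distinct values of $w_0=0,w_1,\dots,w_n$, and $w$ is their sum weighted by the lengths of the gaps. For a vertex $v$ of $\mathcal T_N$ and small $t>0$, the smallest face containing $v+tw$ has vertices $v$ and $v+\delta d$, $d\in\mathcal D(w)$. If $w\in\operatorname{cone}(S-v)$, this is a face of $S$. Together with~\eqref{eq:sound}, we obtain the following.

\begin{lemma}\label{lem:descent}
On $\mathcal T_N$, let $v,S,u$ be as in Lemma~\ref{lem:vertex} and let $w=f(v)+g(v)u$. Then $w\ne0$ and, for every $d\in\mathcal D(w)$, the point $v+\delta d$ is a vertex of $S$ of smaller rank than $v$.
\end{lemma}

Suppose that the algorithm succeeds on an integral problem. We can start from $x_I$ and apply Lemma~\ref{lem:descent} repeatedly, choosing $d\in\mathcal D(w)$ as we please. We call the resulting path a \emph{descent}. Every descent ends in $X_T$, and each step lies in a simplex contained in $X$ but not in $X_T$.

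\subsection{Moving by one cell}
An admissible feedback \emph{follows} a vector $w\ne0$ if it blocks every facet whose outward normal satisfies $m\cdot w\le0$. While the controller follows a fixed $w$,
\begin{equation}\label{eq:mono}
w_i\ge w_j\quad\Longrightarrow\quad\text{the cell of $x_i-x_j$ never moves down.}
\end{equation}
In particular, no hyperplane is crossed twice, so the play eventually leaves any bounded set.

\begin{lemma}\label{lem:step}
Let $w\in[0,1]^n$ and assume that $I=\{i\,|\,w_i=1\}$ is nonempty. If the controller follows $w$, then after finitely many moves the cell of every $x_i$, $i\in I$, has moved up by exactly $\delta$. Up to and including that moment, with each coordinate measured from the lower end of its initial cell,
$$
0\le x_j\le2\delta\quad\text{and}\quad x_j\le x_i+\delta\qquad\text{for all $j$ and all $i\in I$.}
$$
The symmetric statement holds for $-w$.
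\end{lemma}

\begin{proof}
The inequalities $0\le x_j\le x_i+\delta$ hold initially and persist by~\eqref{eq:mono}. As long as some $x_i$, $i\in I$, is in its initial cell, they confine the play to $[0,2\delta]^n$. Hence the last of these cells moves after finitely many moves, and that move changes no other cell.
\end{proof}

\begin{proposition}\label{pro:mult}
If $f$ and $g$ are constant, every positive multiple of an element of $\Succ(\Pi)$ is in $\Succ(\Pi)$.
\end{proposition}

\begin{proof}
Let $S\in\mathcal S_k$ be added at resolution $N$ with feedback $h$, and let $v$ be opposite to an open facet. All blocked facets contain $v$, so $w=f+gh(v)\neq0$ satisfies $m\cdot w\le0$ on each of them. At a multiple of $N$, the simplex $S$ is subdivided, and the constant input $h(v)$ follows $w$ on each piece. By~\eqref{eq:mono}, the play leaves $S$ through an open facet of $S$. We conclude by induction on $k$.
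\end{proof}

\section{Constant Dynamics}\label{sec:const}

The construction rests on a simple observation. Suppose that the dynamics preserves a relation $\sigma=r+s$ and that the constraints fix $\sigma$. A trajectory can still increase $r$ while decreasing $s$. A step along an edge cannot, because the entries of an edge direction all have the same sign. The abstraction therefore remembers $r$, although the system does not.

\subsection{Programs}
A \emph{counter machine} has finitely many states and counters $c_1,\dots,c_l$. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We say that the machine \emph{accepts} $M\ge1$ if, started with $c_1=M$ and the other counters zero, it reaches its accepting state with no counter ever exceeding $M$.

We encode the machine by a relation $R$ between \emph{configurations}
$$
r=(q,e,c_1,\dots,c_l)\in[0,Q]^k,\qquad k=l+2.
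$$
The states of the machine are numbered $2,\dots,Q-1$ and stored in $q$. The counters are stored as multiples of a unit $e$. The initial configuration is $0$ and the final one is $r_F=(Q,0,\dots,0)$. A pair $(r,r')$ is in $R$ if it satisfies one of the following \emph{clauses}, in which entries not mentioned are unchanged.
\begin{itemize}
\item \emph{Start:} $r=0$, $q'=1$, and $e'\in[0,1]$ is arbitrary.
\item \emph{Calibration:} $q=1$ and $c_1'=c_1+e\le1$; or $q=1$, $c_1=1$ and $q'$ is the initial state of the machine.
\item \emph{Instructions:} $c_i'=c_i+e\le1$ for an increment, $c_i=0$ for a zero branch, and $c_i=c_i'+e$ for a decrement, each with the appropriate $q$ and $q'$.
\item \emph{End:} $q$ is the accepting state and $r'=r_F$.
\end{itemize}

\begin{lemma}\label{lem:prog}
In the graph of $R$ on $[0,Q]^k\cap\delta\Z^k$, the following are equivalent: there is a directed path from $0$ to $r_F$; there is an undirected one; the machine accepts a divisor of $N$.
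\end{lemma}

\begin{proof}
A directed path gets through calibration exactly when $e=1/M$ for an integer $M$, which must divide $N$. It then simulates the machine on $M$. So the first and third statements are equivalent.

Consider now a shortest undirected path from $0$ to $r_F$. It begins with a start clause, and $e$ is constant on its inner vertices. If $e=0$, the counters stay at zero and the path cannot leave the state $q=1$. So $e>0$, and each inner vertex has at most one successor. Since $r_F$ has none, backward induction shows that every edge of the path points forward.
\end{proof}

\subsection{The state domain}
We first work in an auxiliary space, whose points $z$ have the following coordinates: a position $y=(y_1,y_2)$; two configurations $r,r'$; scalars $s,s',\sigma,\sigma',b_1,b_2$; and scalars $\tau_i,\tau_i'$ for each counter. Let $L$ be the subspace
$$
\sigma=s+\sum_{j=1}^kr_j,\quad \sigma'=s'+\sum_{j=1}^kr'_j,\quad \tau_i=c_i+e,\quad\tau_i'=c_i'+e,\quad b_2=-b_1 .
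$$
It is parametrized by the \emph{free} coordinates $y,r,r',s,s',b_1$. Let $\Lambda$ be the matrix of this parametrization. All its columns except that of $b_1$ have entries in $\{0,1\}$.

We say that $r$ is \emph{locked} if $\sigma=kQ$, and that $r'$ is locked if $\sigma'=kQ$. Let $z(y,r,r')$ be the point of $L$ where both are locked and $b_1=0$. We define polytopes, called \emph{rooms}, by Table~\ref{tab}. In every room we also require $r,r'\in[0,Q]^k$, $b_1=b_2=0$, and $s,s',\sigma,\sigma',\tau_i,\tau_i'\in[0,2kQ]$. There is one test room for each clause, in which the sums are replaced by the coordinates $\tau_i,\tau_i'$.

\begin{table}[ht]
\begin{tabular}{|l|l|l|}
\hline
Room & Range of $y$ & Conditions\\
\hline
entry & $\{0\}\times[1,3]$ & $r=0$\\
left & $\{0\}\times[0,1]$ & $r$ locked\\
bottom & $[0,4]\times\{0\}$ & $r$ locked\\
test & $[4,5]\times\{0\}$ & $r,r'$ locked, the clause holds\\
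right & $\{5\}\times[0,1]$ & $r'$ locked\\
top & $[0,5]\times\{1\}$ & $r,r'$ locked, $r=r'$\\
exit & $[-K,0]\times\{1\}$ & $z=z(y,r_F,r_F)$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab}The rooms. One turn around $[0,5]\times[0,1]$ performs one step of the program.}
\end{table}

To choose $K$, fix a linear form $\Psi$ with integer coefficients that vanishes on $L$ but on no edge direction outside $L$. This only requires avoiding finitely many proper subspaces of the annihilator of $L$. Let $\|\Psi\|_1$ be the sum of the absolute values of its coefficients, and take an integer $K>\max(2kQ,\|\Psi\|_1+2)$.

The rooms have empty interior, so we double the coordinates. The state is $x=(x^+,x^-)$, each half being a point of the auxiliary space, and the dynamics is
\begin{equation}\label{eq:const}
\dot x^+=\dot x^-=\Lambda u,\qquad \|u\|\le1 .
\end{equation}
A room $D$ is given by inequalities $z_i-z_j\le\gamma_{ij}$ with integer $\gamma_{ij}$, where $z_0=0$. Its \emph{double} $\widehat D$ is given by the corresponding inequalities $x_i^--x_j^+\le\gamma_{ij}$, together with $0\le x_i^+-x_i^-\le2$ for all $i$. Let $\Gamma(z)$ be the cube defined by $z_i-\delta\le x_i^-\le z_i\le x_i^+\le z_i+\delta$. Then
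\begin{equation}\label{eq:double}
(z,z)\in\widehat D\iff z\in D\iff\Gamma(z)\subseteq\widehat D .
\end{equation}
In particular, $\widehat D$ is full-dimensional and is a union of simplices of $\mathcal T_1$.

Let $x_I=(z_I,z_I)$ with $z_I=z((0,3),0,0)$. Let $w^*$ be the velocity given by $\dot y_1=-1$, $\dot b_1=1$, with the other free coordinates at rest. The \emph{tube} is the union of the closed unit cubes of the integer grid that meet the segment $\{x_I+tw^*\,|\,0\le t\le K+1\}$. Finally, let
$$
X_T=\{x\,|\ \|x\|\le K+2,\ y_1^-\le-K\},
$$
and let $X$ be the union of $X_T$, the tube and the doubled rooms. This problem is integral. It is straight, because the segment is interior to the tube and ends in the interior of $X_T$, which $u=0$ keeps invariant.

\subsection{Undecidability}
We first show that the controller can run the program.

\begin{lemma}\label{lem:suff}
If the graph of Lemma~\ref{lem:prog} has a directed path from $0$ to $r_F$, then $N\in\Succ(\Pi)$.
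\end{lemma}

\begin{proof}
Let $\pm d$ be a column of $\Lambda$ other than that of $b_1$, and let $z$ and $z+\delta d$ be grid points of one room $D$. A constant input follows $(d,d)$. By Lemma~\ref{lem:step} and~\eqref{eq:mono}, it brings any simplex of $\Gamma(z)$ to a simplex of $\Gamma(z+\delta d)$. On the way, the moving coordinates, measured as in that lemma, lie in $[0,2\delta]$ and differ from each other by at most $\delta$. The play therefore stays in $\bigcup_{0\le t\le\delta}\Gamma(z+td)$, which lies in $\widehat D$ by~\eqref{eq:double}. Thus, within a room, the controller can change the free coordinates other than $b_1$ one at a time, by steps of $\delta$.

It starts in a simplex of $\Gamma(z_I)$ containing $x_I$, moves $y$ to $(0,1)$, and repeats the following turn.
\begin{enumerate}
\item Move $y$ through $(0,0)$ to $(4,0)$.
\item Move each entry of $r'$ monotonically to its value in the next configuration of the path, and adjust $s'$ to lock $r'$.
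\item Move $y$ to $(5,0)$ in the appropriate test room, and then to $(5,1)$.
\item Move each entry of $r$ monotonically to its value in $r'$, and adjust $s$ to lock $r$.
\item Move $y$ to $(0,1)$.
\end{enumerate}
Once $r=r_F$, it takes the exit to $y_1=-K$, where $\Gamma(z)\subseteq X_T$.
\end{proof}

For the converse we use descents. Velocities have two equal halves, hence so do the elements of $\mathcal D(w)$ and all the vertices of a descent. We identify these vectors with points of the auxiliary space. Since $\Psi(w)=0$ and $w$ is a positive combination of all the elements of $\mathcal D(w)$, either $\mathcal D(w)\subseteq L$ or some $d\in\mathcal D(w)$ has $\Psi(d)\le-1$. A descent is \emph{careful} if it chooses such a $d$ whenever there is one.

\begin{lemma}\label{lem:careful}
A careful descent stays in $L$, and its last step lies in the exit room. Each step lies in the tube, where $y_2\ge2$, or in a room. A step in a room does not change the configurations that are locked in that room.
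\end{lemma}

\begin{proof}
The simplex of a step is not contained in $X_T$, so it lies in the tube or in a doubled room. In the second case both ends of the step are in the room, by~\eqref{eq:double}.

An edge direction in $L$ has $b_1=b_2=0$, since its entries have one sign. Any other step lowers $\Psi$ by at least $\delta$. Hence $\Psi(z)\le-|b_1|$ along the descent. The last vertex has $y_1\le-K$. If it were in the tube, it would be within distance $1$ of $x_I+tw^*$ for some $t\ge K-1$. This would give $b_1\ge K-2$ and $\Psi(z)\ge-\|\Psi\|_1$, contrary to the choice of $K$. So the last step is in the exit room. There $\Psi=0$, and therefore all steps were in $L$.

If $r$ is locked in the room of a step, then the entries of $d\in L$ for $s,r_1,\dots,r_k$ have sum zero. They have one sign, so they vanish. The same holds for $r'$.
\end{proof}

\begin{proposition}\label{pro:const}
For the problem defined above, $N\in\Succ(\Pi)$ if and only if the machine accepts a divisor of $N$.
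\end{proposition}

\begin{proof}
One direction follows from Lemmas~\ref{lem:prog} and~\ref{lem:suff}. For the other, take a careful descent. Define the \emph{active} configuration to be $r'$ if $y_1=5$, and $r$ otherwise. We claim that whenever $y_2\le1$, it is joined to $0$ by an undirected path.

The region $y_2\le1$ can only be entered through the entry room, where the active configuration is $0$. By Lemma~\ref{lem:careful}, the active configuration is unchanged by a step in the left, bottom, right, top or exit room. A step in a test room either preserves it or replaces it by a neighbor in the graph. This proves the claim. The descent ends with $r=r_F$, and Lemma~\ref{lem:prog} applies.
\end{proof}

\begin{theorem}\label{th:undec}
There is a matrix $B\in\{-1,0,1\}^{40\times13}$ with the following property. For integral straight problems $\Pi$ with dynamics $\dot x=Bu$, $u\in[-1,1]^{13}$, it is undecidable whether $\Succ(\Pi)$ is empty. When it is not, its least element is not bounded by any computable function of $\Pi$.
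\end{theorem}

\begin{proof}
For $l=2$, the auxiliary space has dimension $20$, the subspace $L$ has dimension $13$, and $\Lambda$ does not depend on the machine. It is undecidable whether a machine with two counters halts when started from zero~\cite{Mi}. Prefix such a machine with a loop that empties $c_1$, and let it accept on halting. By Proposition~\ref{pro:const}, $\Succ(\Pi)$ is empty if the machine does not halt. Otherwise it consists of all $N\geq 1$ that are at least the largest counter value of the run. A computable bound would decide halting by finitely many runs of Algorithm~\ref{algo}.
\end{proof}

The same instances show that success for all sufficiently large $N$ is undecidable.

\section{Polynomial Dynamics}

By Proposition~\ref{pro:mult}, constant dynamics only gives sets closed under multiples. We now add two devices. The first uses the hybridization error to force $e=\delta$. The second lets the opponent choose between two branches of the program.

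\subsection{A cubic term}
Consider a system with $g$ constant, in which three coordinates $p_1,p_2,\rho^+$ are related by
\begin{equation}\label{eq:cubic}
\dot p_2=u_p,\qquad \dot p_1=u_p+\tfrac1{100}(p_1-p_2)^2\bigl(\rho^+-18(p_1-p_2)\bigr).
\end{equation}

\begin{lemma}\label{lem:cubic}
Let $S$ be a simplex of $\mathcal T_N$ on which $0\le p_1-p_2\le\delta$.
\begin{enumerate}
\item If $0\le\rho^+\le11\delta$ on $S$, then any facet of $S$ on which $p_1-p_2$ is constant is blocked, whatever the feedback. Moreover, $|w_{p_1}-u_p|<1/3$ for all $x\in S$ and $w\in V_S(x,u)$.
\item If $S$ has a vertex $v$ with $p_1=p_2$ and $\rho^+\ge20\delta$, then no input $u$ satisfies $V_S(v,u)\subseteq\operatorname{cone}(S-v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P=(p_1-p_2)/\delta$ and $H=\rho^+/\delta$. In units of $\delta^3/100$, the cubic term is $\varphi=P^2(H-18P)$. At the vertices of $S$ we have $P\in\{0,1\}$ and $H\in\{H_0,H_0+1\}$ for some integer $H_0$, so that $\varphi=PH-18P$ there.

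View the barycentric coordinates of $x\in S$ as a probability distribution on the vertices. The covariance of $P$ and $H$ is then $\vartheta P(1-P)$ with $|\vartheta|\le1$; for $0<P<1$, the number $\vartheta$ is the difference between the conditional means of $H$ given $P=1$ and $P=0$. The interpolant $\bar\varphi$ and the error are therefore
$$
\bar\varphi=(H-18)P+\vartheta P(1-P),\qquad
\varphi-\bar\varphi=P(1-P)\bigl(18(1+P)-H-\vartheta\bigr).
$$

In case (1), $0\le H_0\le10$, and the error lies between $0$ and $(37-H_0)/4$. Where $P=0$ we have $\bar\varphi=0$, so the disturbed velocity of $p_1-p_2$ is nonnegative. Where $P=1$, it is at most
$$
H_0-17+\frac{37-H_0}{4}=\frac{3H_0-31}{4}<0 .
$$
Everywhere on $S$ we have $-18\le\bar\varphi\le0$. In the original units, this gives $|w_{p_1}-u_p|\le18\delta^3/100<1/3$.

In case (2), the error is negative at interior points close to $v$, while $\bar\varphi(v)=0$. So $V_S(v,u)$ contains a vector with $w_{p_1}<w_{p_2}$, which is not in $\operatorname{cone}(S-v)$.
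\end{proof}

\subsection{Alternation}
An \emph{alternating} counter machine also has existential and universal states, each with two successor states. Acceptance is required from one successor in the first case and from both in the second.

By~\cite{CKS}, a language decidable in time $2^{O(\ell)}$ on words of length $\ell$ is accepted by an alternating Turing machine in space $O(\ell)$. A tape of length $O(\log N)$ can be cut into a fixed number of blocks, each simulated by counters bounded by $N$~\cite{FMR}; finitely many small $N$ are handled by the states. Consequently, every set of positive integers decidable in time polynomial in $N$ is the set accepted by some alternating counter machine.

We encode such a machine as in Section~\ref{sec:const}, with two changes. First, a configuration has one more entry $\rho$, and ten new states between start and calibration each perform $\rho'=\rho+e$. We increase $k$ and $Q$ accordingly and add an auxiliary coordinate for $\rho+e$. Second, there are two relations $R_0$ and $R_1$. The two clauses of a universal state go one into each relation, and all other clauses go into both.

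Among the configurations in $\delta\Z^k$, we define the \emph{good} ones inductively. The configuration $r_F$ is good, and $r$ is good if it has $\rho<20\delta$ and has a good $R_\beta$-successor for both $\beta=0$ and $\beta=1$. The choice $e=0$ never gets through calibration, and $e\ge2\delta$ leads to $\rho\ge20\delta$. Only $e=\delta$ remains, so
\begin{equation}\label{eq:good}
0\text{ is good}\iff\text{the machine accepts }N .
\end{equation}

We extend the state of~\eqref{eq:const} by five coordinates $p_1,p_2,a,\zeta^+,\zeta^-$, which are zero at $x_I$ and in $w^*$. The first two obey~\eqref{eq:cubic}, where $\rho^+$ is the entry $\rho$ of $r$ in $x^+$. With $u_1$ denoting the input that drives $y_1$, the others obey
$$
\dot a=\tfrac13u_1+u_a,\qquad\dot\zeta^+=\dot\zeta^-=y_2^+-u_\zeta .
$$
The additional input constraints are
\begin{equation}\label{eq:inputs}
|u_p|\le1,\qquad|u_a|\le u_\zeta\le4,\qquad-u_1\le u_\zeta .
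\end{equation}
In every doubled room we require
$$
-1\le\zeta^-\le0\le\zeta^+\le1,\qquad0\le a\le6,\qquad-1\le p_2\le2,\qquad0\le p_1-p_2\le1 .
$$
There is now one test room for each $\beta$ and each clause of $R_\beta$. We require $a\le1$ in the left room, $a\le3$ in the test rooms of $R_0$, and $a\ge2$ in those of $R_1$.

The tube is defined as before. In $X_T$ we replace $|p_1|\le K+2$ by $|p_1-p_2|\le K+2$ and add $0\le y_2^+\le4$. The resulting problem $\Pi$ is integral. It is straight: the velocity $w^*$ is obtained with $u_a=1/3$, $u_\zeta=3$, $u_p=0$, and $X_T$ is invariant when $u_\zeta=y_2^+$ and all other inputs vanish.

\begin{proposition}\label{pro:alt}
For this problem, $N\in\Succ(\Pi)$ if and only if the machine accepts $N$.
\end{proposition}

\begin{proof}
Assume first that $0$ is good. We adapt the strategy of Lemma~\ref{lem:suff}, always using the feedback $u_\zeta=y_2^+$. Initially $a$, $p_2$ and $p_1-p_2$ have cell $[0,\delta]$, and $\zeta^+,\zeta^-$ have cells $[0,\delta]$, $[-\delta,0]$.

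Each move of that strategy has a velocity whose nonzero entries are all $1$ or all $-1$. Extend it to a vector $w$ with $w_{p_1}=w_{p_2}=u_p=\pm2/3$, of the same sign, and $w_{\zeta^\pm}=0$. Take $w_a=1/3$ when $y_1$ increases, and $w_a=0$ otherwise. This respects~\eqref{eq:inputs}, since $y_1$ only decreases where $y_2^+\ge1$. If the cell of $p_2$ has shifted during the move, restore it by a move whose only nonzero entries are $w_{p_1}=w_{p_2}=\mp1$. Also, at $y=(5,1)$, return the cell of $a$ to $[0,\delta]$ by moves with $w_a=-1$, treating $p_1,p_2$ in the same way.

The configurations used will have $\rho\le10\delta$, so Lemma~\ref{lem:cubic}(1) applies throughout. The hybridization is exact in all components but $p_1$, and $w_{p_1}$ differs by at least $1/3$ from $0$ and from every entry of $w$ other than $w_{p_1},w_{p_2}$. The feedback is admissible since $\dot p_2=u_p\neq0$. Hence it follows $w$, and Lemma~\ref{lem:step} applies to every move. In particular, $p_2$ stays in $[-\delta,2\delta]$, and the cell of $a$ rises by at most $\delta$ for each step of $y_1$.

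At $y=(4,0)$, the cell of $a$ lies in $[0,2]$ or in $[2,5]$. Let $\beta=0$ in the first case and $\beta=1$ in the second. The constraint on $a$ in the test rooms of $R_\beta$ then holds up to $y=(5,0)$. The controller chooses an $R_\beta$-successor that was declared good before $r$. It reaches $r_F$ after finitely many turns and takes the exit.

Conversely, assume that $N\in\Succ(\Pi)$ and that $0$ is not good. If $r$ is not good and has $\rho<20\delta$, let $\beta(r)$ be such that $r$ has no good $R_{\beta(r)}$-successor. For other $r$, put $\beta(r)=0$.

Along any descent $x^+=x^-$, $\zeta^+=\zeta^-$ and $p_1=p_2$, because the true velocity at such a vertex satisfies the same equalities. We take a descent that is careful in the coordinates $z$. Lemma~\ref{lem:careful} holds for it with the same proof. Consider a step in a room, from a vertex $v$ with velocity $w$. Lemmas~\ref{lem:vertex} and~\ref{lem:cubic}(2) show that $\rho<20\delta$ at $v$. The points $v$ and $v+\delta d$, $d\in\mathcal D(w)$, all lie in the doubled room, so they have $\zeta^\pm=0$. Hence $w_{\zeta^\pm}=0$, that is, $u_\zeta=y_2$. When $y_2=0$, the constraints~\eqref{eq:inputs} give
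$$
w_{y_1}\ge0,\qquad w_a=\tfrac13w_{y_1}.
$$
If $w_{y_1}=0$, neither $y_1$ nor $a$ moves. If $w_{y_1}>0$, the element of $\mathcal D(w)$ with threshold $w_{y_1}$ raises $y_1$ and fixes $a$, and the one with threshold $w_a$ raises both. Whenever carefulness leaves us free, we choose the first if $\beta(r)=0$ and the second if $\beta(r)=1$. By Lemma~\ref{lem:careful}, it leaves us free at every step.

We claim that every vertex of the descent with $y_2\le1$ satisfies:
\begin{enumerate}
\item[(i)] the active configuration is not good;
\item[(ii)] if $y_2=0$ and $y_1<5$, then $a\le1$ when $\beta(r)=0$, and $a\ge y_1$ when $\beta(r)=1$.
\end{enumerate}
Since $y_1$ cannot decrease when $y_2=0$, the region in (ii) is entered only at $y=(0,0)$ from the left room. There $0\le a\le1$, so (ii) holds, and our choices preserve it. Property (i) is preserved outside the test rooms as in Proposition~\ref{pro:const}. A step in a test room from $y_1=5$ stays at $y_1=5$ and fixes $r'$. For a step in a test room from $4\le y_1<5$, property (ii) gives $a\le1$ if $\beta(r)=0$ and $a\ge4$ if $\beta(r)=1$. The room thus belongs to $R_{\beta(r)}$, and $r'$ is not good. This proves the claim.

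The descent ends in the exit room, where $r=r_F$ is good. This contradicts (i), and~\eqref{eq:good} completes the proof.
\end{proof}

We can now answer the first part of Problem~\ref{prob} for polynomial systems.

\begin{theorem}\label{th:rows}
For a set $\mathcal A$ of positive integers, the following are equivalent.
\begin{enumerate}
\item $\mathcal A=\Succ(\Pi)$ for an integral problem $\Pi$, in some dimension, where $f$ and $g$ are polynomial with rational coefficients and $U$ has rational vertices.
\item Whether $N\in\mathcal A$ can be decided in time polynomial in $N$.
\end{enumerate}
In that case $\Pi$ can be taken straight, with $g$ constant and $f$ affine except for one cubic component.
\end{theorem}

\begin{proof}
Proposition~\ref{pro:alt} shows that (2) implies (1), with $\Pi$ of the stated form. Conversely, fix $\Pi$ as in (1). The existence of an admissible feedback blocking given facets of a simplex is a first-order property of its vertices over the reals, because the bounds of $W_S$ are definable. By quantifier elimination~\cite{Ta}, it is determined by the signs of finitely many rational polynomials that do not depend on $N$. There are $O(N^n)$ simplices and at most as many iterations, so Algorithm~\ref{algo} runs in time polynomial in $N$.
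\end{proof}

Thus the primes, the squares and their complements all occur as $\Succ(\Pi)$. By the time hierarchy theorem, there is also, for each $j$, a straight problem on which no procedure can predict the outcome of Algorithm~\ref{algo} in time $O(N^j)$.

\section{A Stopping Rule}

The constructions above use constraints that leave no clearance. We now show that refinement becomes predictable if some slack is allowed. For $0<\varepsilon\le1$, let $\Pi_\varepsilon$ be obtained from $\Pi$ by adding $[-\varepsilon,\varepsilon]^n$ to $X$ and to $X_T$, and by adding to the dynamics a term $\varepsilon\tilde u$ with a new input $\tilde u\in[-1,1]^n$. The proof below makes a play track a point of a coarser grid, much as in control with a guide~\cite{KS}.

\begin{theorem}\label{th:stop}
Let $\Pi$ be integral. There is a constant $C$ such that, for $0<\varepsilon\le1$, if $\Succ(\Pi)$ contains some $N\ge C/\varepsilon$, then $\Succ(\Pi_\varepsilon)$ contains every $N\ge C/\varepsilon^{n+1}$. The constant can be computed from $n$, the diameter of $X$, and bounds on $U$ and on the first derivatives of $f$ and $g$ over $X+[-1,1]^n$. If $f$ and $g$ are constant, both the input $\tilde u$ and the restriction $N\ge C/\varepsilon$ can be dropped.
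\end{theorem}

\begin{proof}
Let $\nu$ be the number of edge directions, and let $M=\lceil C_0/\varepsilon\rceil$ with $C_0\ge4\nu+2$ to be fixed below. Let $Y$ and $Y_0$ be the sets of points of $M^{-1}\Z^n$ within $\nu/M$ of $X$ and of $X_T$ respectively. A vector $w\ne0$ is \emph{available} at $v\in Y$ if $w=f(\bar x)+g(\bar x)u$ for some $u\in U$ and some $\bar x\in X$ within $\nu/M$ of $v$. Obtain $Y_{j+1}$ from $Y_j$ by adding each $v\in Y$ with an available $w$ such that $v+d/M\in Y_j$ for all $d\in\mathcal D(w)$. Let $Y_\infty=\bigcup_jY_j$.

\emph{Step 1: success of $\Pi$ at some $N\ge M$ implies $x_I\in Y_\infty$.} Suppose that $x_I\notin Y_\infty$. We build a descent whose current vertex is
$$
x=v+\sum_d\lambda_dd,\qquad v\in M^{-1}\Z^n\setminus Y_\infty,\quad0\le\lambda_d<1/M,
$$
starting from $v=x_I$ and $\lambda_d=0$. Since $\|x-v\|\le\nu/M$, we have $v\in Y$ and $x\notin X_T$, and the velocity $w$ of Lemma~\ref{lem:descent} at $x$ is available at $v$. Choose $d\in\mathcal D(w)$ with $v+d/M\notin Y_\infty$ and add $1/N$ to $\lambda_d$. If now $\lambda_d\ge1/M$, subtract $1/M$ from it and replace $v$ by $v+d/M$. This descent never ends, a contradiction.

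\emph{Step 2: following an available vector.} We now consider $\Pi_\varepsilon$ at any resolution $N\ge M|Y|$. Note that $M|Y|=O(\varepsilon^{-n-1})$. Let $w=f(\bar x)+g(\bar x)u$ be available, and let $S$ be a simplex all of whose points are within $(4\nu+2)/M\le\varepsilon$ of $\bar x$. Then $S$ lies in the enlarged domain. We claim that a constant input follows $w$ on $S$.

Scale the outward normals of $S$ so that each $m\cdot x$ has the form $x_i-x_j$. They span $\R^n$ and have sum zero, so some facet $F$ has $m\cdot w>0$. Let $\delta\tilde u$ be the vector from the vertex opposite to $F$ to the barycenter of $S$. Then $\|\tilde u\|\le1$, and $m\cdot\tilde u=-1/(n+1)$ on the other facets. With the input $(u,\tilde u)$, all velocities of the hybridization on $S$ are within $C_1/M$ of $w+\varepsilon\tilde u$, where $C_1$ depends only on the data in the statement. If $C_0>2(n+1)C_1$, every facet with $m\cdot w\le0$ is blocked with strict inequality. There is such a facet, and $\xi=-m$ shows admissibility. For constant $f$ and $g$, the input $u$ alone follows $w$.

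\emph{Step 3: the strategy.} Let $x$ be $x_I$ at the start, and later the barycenter of the current simplex. The controller keeps a point $v\in Y_\infty$ and numbers $\lambda_d$, initially $x_I$ and $0$. It plays in phases. In a phase with $v\notin Y_0$, it follows the vector $w$ with which $v$ was added.

Let $\Delta$ be the displacement of $x$ since the phase began. For each distinct value among $w_0,\dots,w_n$, select one index with that value, taking the index $0$ for the value $0$. For $d\in\mathcal D(w)$, put $t_d=\Delta_i-\Delta_j$, where $i$ and $j$ are the selected indices just above and just below the gap that defines $d$. By~\eqref{eq:mono} and telescoping,
$$
t_d\ge-\delta,\qquad\Bigl\|\Delta-\sum_{d\in\mathcal D(w)}t_dd\Bigr\|\le\delta .
$$
Each $t_d$ changes by at most $2\delta$ in one move. The phase ends as soon as $\lambda_{d^*}+t_{d^*}\ge1/M$ for some $d^*\in\mathcal D(w)$, possibly at once. This must happen, since the play cannot remain bounded. The controller then adds $t_d$ to $\lambda_d$ for all $d\in\mathcal D(w)$, subtracts $1/M$ from $\lambda_{d^*}$, and replaces $v$ by $v+d^*/M$.

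Fewer than $|Y|$ phases bring $v$ to $Y_0$. After $j$ phases,
$$
-j\delta\le\lambda_d\le1/M+2\delta,\qquad\Bigl\|x-v-\sum_d\lambda_dd\Bigr\|\le j\delta .
$$
During the next phase, the same bounds hold with $\lambda_d+t_d$ and $j+1$, where $t_d=0$ for $d\notin\mathcal D(w)$. As $|Y|\delta\le1/M$, the current simplex always lies within $(3\nu+2)/M$ of $v$. Step~2 therefore applies throughout, and the last simplex lies in the enlarged target.

For constant $f$ and $g$, Proposition~\ref{pro:mult} removes the restriction in Step~1.
\end{proof}

Hence a failure on $\Pi_\varepsilon$ at a single resolution $N\ge C/\varepsilon^{n+1}$ proves that refining $\Pi$ beyond $C/\varepsilon$ is useless.

\section{Example}

Failure on all fine grids also occurs in ordinary problems. The example of~\cite{GM} is the pendulum
$$
\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-u\cos x_1,\qquad|u|\le\alpha,
$$
with $x_1$ taken modulo $2\pi$, $|x_2|\le\pi$ and $x_I=(0,0)$. The grid has step $\delta=\pi/N$, each square is cut along either diagonal, and the target lies within $\delta$ of $(\pi,0)$. Success is reported there for $\alpha\in\{2,3,4\}$ and $N\in\{20,30,40\}$. The pendulum itself can be swung up for every $\alpha>0$~\cite{AF}.

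\begin{proposition}
If $\alpha\le3/2$, then for all sufficiently large $N$ the algorithm fails, whatever the diagonals and the hybridization.
\end{proposition}

\begin{proof}
Let $\ell=\lfloor N/2\rfloor\delta$, which tends to $\pi/2$, and let $c$ be a multiple of $\delta$ such that $c-\ell$ tends to $0.99$. Let $Z$ be the set of grid points with
$$
|x_1|\le\ell,\qquad|x_2|\le\ell,\qquad|x_1-x_2|\le\ell+\delta,\qquad|x_1+x_2|\le c .
$$
It contains $x_I$ and misses the target. On $Z$ we have $\dot x_2\le\psi(x_1)=\frac32\cos x_1-\sin x_1$. The function $\psi$ decreases on $[-1/2,\pi/2]$, with $\psi(0)<\pi/2$, $\psi(0.99)<0$ and $\psi(\pi/2)<-0.99$. For large $N$, at points of $Z$ with $x_2>0$, the slope $\dot x_2/\dot x_1$ is therefore
\begin{enumerate}
\item[(a)] less than $-1$ if $x_1=\ell$, since then $x_2\le c-\ell$;
\item[(b)] negative if $x_1+x_2\ge c-\delta$, since then $x_1\ge c-\ell-\delta$;
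\item[(c)] less than $1$ if $x_2=\ell$, since then $x_1\ge-\delta$.
\end{enumerate}

Suppose that the algorithm succeeds. Take $v\in Z$ of least rank, and let $S$ be the triangle given by Lemma~\ref{lem:vertex}. Its cone at $v$ contains a nonzero true velocity, and its other two vertices are outside $Z$. If $x_2=0$ at $v$, the velocity is vertical, so $S$ contains one of the points $v\pm(0,\delta)$. Both are in $Z$, a contradiction. By the symmetry $(x,u)\mapsto(-x,-u)$, we may assume $x_2>0$, so the velocity points to the right.

The point $v+(0,-\delta)$ is in $Z$, so it is not in $S$ and the slope is at least $-1$. By (a), $v+(\delta,-\delta)$ is in $Z$, so the slope is at least $0$. By (b), $v+(\delta,0)$ is in $Z$. The triangle $S$ must then have vertices $v+(\delta,\delta)$ and $v+(0,\delta)$, and the slope is at least $1$. By (a), (b) and (c), $v+(\delta,\delta)$ is in $Z$, a contradiction.
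\end{proof}

\section{Conclusion}

We have studied how synthesis on simplices responds to uniform refinement. The existence of a successful resolution is undecidable even for constant dynamics. For integral problems with rational polynomial dynamics, the running time of the algorithm is the only restriction on the set of successful resolutions. Both results, like the stopping rule and the failure on the pendulum, rest on the fact that success forces a descent along the edges of the triangulation.

Our constructions use nonconvex domains, and we have not tried to minimize their dimension. It would be interesting to know whether the existence of a successful resolution is decidable for constant dynamics on a convex domain, or in dimension three.

\end{document}
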